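\documentclass[reqno,oneside]{amsart}
\usepackage[T1]{fontenc}
\usepackage[utf8]{inputenc}
\usepackage{mathtools,amssymb,lmodern}
\usepackage{hyperref}
\usepackage[paper=a4paper,margin=3cm]{geometry}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb R}
\newcommand{\A}{\mathcal A}
\newcommand{\F}{\mathcal F}
\newcommand{\G}{\mathcal G}
\newcommand{\V}{\mathcal V}
\newcommand{\e}{\mathbf e}
\newcommand{\one}{\mathbf 1}
\newcommand{\bS}{\mathbf S}
\DeclareMathOperator{\DS}{S}
\DeclareMathOperator{\ISS}{ISS}

\begin{document}

\title[Generalized signatures of transformed time series]
{Generalized signatures of transformed time series:\\
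the character property and exact truncation levels}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We study the bracket-free part of the generalized iterated-sums signature of a formal
diffeomorphism $f$, when the values of a time series with fixed starting point are first
transformed by arbitrary functions from an algebra. This covers the higher order discrete
signatures of F.~Király and H.~Oberhauser. We determine the span of the coordinates up to each
level. It depends on $f$ only through the order of vanishing $m$ of $(1+f(t))(1+f(-t))-1$, and a
character property holds for every $f$. Polynomial transformations yield exactly the generalized
iterated sums without brackets of even weight below $m$.

For series of $N$ steps in a compact metric space with at least three points, and a dense space of
continuous transformations, we find the least level at which the coordinates approximate all
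continuous time-warping invariants. For finite $m$ it is $m\lfloor N/2\rfloor+(N\bmod 2)$. For
$m=\infty$, which includes the iterated-integrals signature, the invariants must also ignore
backtracking, and the least level is $\lfloor(4N+1)/3\rfloor$.
\end{abstract}

\maketitle
\tableofcontents

\section{Introduction}\label{sec:intro}

Signatures are by now a common source of features for sequential data \cite{CO,DET20,KO,LO}. The
usual proof of their \emph{universality} has two ingredients. The coordinates separate data, and a
product of two coordinates is a linear combination of coordinates. The second ingredient is the
\emph{character property}. It is provided by the shuffle product for iterated integrals
\cite{Ree}, and by the quasi-shuffle product for iterated sums \cite{DET20,Hof}.

F.~Király and H.~Oberhauser \cite{KO} replace the iterated-integrals signature of a time series
$x=(x_0,\dots,x_N)$ in $\R^d$ by the ordered product
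\begin{equation}\label{eq:S}
  \DS^f(x)=\prod_{j=1}^N\bigl(1+f(x_j-x_{j-1})\bigr)\in T((\R^d)),
\end{equation}
where $f$ is the polynomial $f_p(t)=t+t^2/2+\dots+t^p/p!$ and $p$ is called the \emph{order}.
J.~Diehl, K.~Ebrahimi-Fard and N.~Tapia \cite[Section 3.1.1]{DET} point out that no graded product
on $T(\R^d)$ turns this map into a character. They restore the property, for any formal
diffeomorphism $f$, by adjoining a new letter, a \emph{bracket}, for each monomial in the
increments. The result is their generalized iterated-sums signature $\ISS^f$. In a separate
construction, extending \cite{CP}, they describe how iterated sums change when a polynomial map is
applied to the \emph{values} of the series.

Here we ask how much of $\ISS^f$ can be had from the second construction alone. That is, we keep
the bracket-free product \eqref{eq:S} and consider $\DS^f(P(x))$ for all transformations $P$ at
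once. This is the situation of signature kernels, where the values pass through the feature map of
a static kernel before increments are taken \cite{KO,TCO}. Except in Section~\ref{ssec:free}, all
series start at a fixed point. The answer is governed by one number, the order of vanishing
$m\in\{2,4,\dots,\infty\}$ of $(1+f(t))(1+f(-t))-1$. For $f_p$ it equals $2\lfloor p/2\rfloor+2$,
and for $f=e^t-1$ it is infinite.

We obtain three results. First, if the components of $P$ range over an algebra of functions, we
describe the span of the coordinates up to each level (Theorem~\ref{thm:main}). It follows that
the character property holds for every $f$, without brackets and with levels adding up under
multiplication. Second, for polynomial $P$ the coordinates span the same space as those entries of
$\ISS^f$ that have no bracket of even weight below $m$ (Theorem~\ref{thm:poly}). Order one thus
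recovers all iterated sums, whereas each step from order $2k-1$ to order $2k$ loses some of them
at every level. Third, let the series have $N$ steps in a compact metric space with at least three
points, and let the transformations be dense in the continuous functions. Then the coordinates of
level at most $n$ are universal if and only if $n\ge n_m(N)$, where
\begin{equation}\label{eq:threshold}
  n_m(N)=m\Bigl\lfloor\frac N2\Bigr\rfloor+(N\bmod 2)\quad(m<\infty),\qquad
  n_\infty(N)=\Bigl\lfloor\frac{4N+1}{3}\Bigr\rfloor
\end{equation}
(Theorem~\ref{thm:universal}). Universality refers to continuous functions that are invariant
under time warping and, if $m=\infty$, under removal of backtracking. Below level $n_m(N)$ there
are two laws, carried by disjoint sets of reduced series, whose expected signatures agree for
every transformation whatsoever.

The approximation theorems of \cite{CO,KO}, and the recent ones for discrete-time signatures
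\cite{CePr} and non-geometric rough paths \cite{CKP}, use coordinates of unbounded level. The
closest result for sequences is due to Toth, Bonnier and Oberhauser \cite{TBO}, who prove
universality of $\prod_j(1+\phi(x_j))$ for a universal feature map $\phi$. There the products of
one-step features can be approximated by one-step features. In our setting a one-step feature is a
difference $h(x_j)-h(x_{j-1})$, and the square of a non-zero difference is not a limit of
differences. To our knowledge, neither the character property in this setting nor the thresholds
\eqref{eq:threshold} have been obtained before. For $d=1$, the algebras in our second result were
introduced for other purposes by Hsiao and Karaali \cite{HK}; see Section~\ref{sss:qsym}.

\smallskip

Section~\ref{sec:prelim} fixes the notation and proves an expansion on which all three results
rest. Section~\ref{sec:span} contains the first two results, and Section~\ref{sec:levels} the
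third. The latter also shows that, without a fixed starting point, the signature of order $p$ is
universal for the appropriate class of invariants exactly when $p\ge3$.

\section{Ordered products along time series}\label{sec:prelim}

Throughout, $f(t)=t+c_2t^2+\cdots$ is a formal diffeomorphism with real coefficients. The
normalization of the linear term is harmless, since transformations may be rescaled. We put
$F=1+f$ and $L=\log F=\sum_{k\ge1}\lambda_kt^k$.

\begin{definition}
The \emph{reversal order} $m=m(f)$ is the least even $k$ with $\lambda_k\ne0$, and $m=\infty$ if
there is none.
\end{definition}

Thus $F(t)F(-t)=1+2\lambda_mt^m+O(t^{m+1})$ if $m<\infty$, and $F(t)F(-t)=1$ otherwise.

\begin{example}
For $f_p$ we have $L'=1-t^p/(p!\,F)=1-t^p(1-t+O(t^2))/p!$. Hence $\lambda_k=0$ for $2\le k\le p$,
while $\lambda_{p+1}$ and $\lambda_{p+2}$ are non-zero. This gives
$m(f_p)=2\lfloor p/2\rfloor+2$. For $f_\infty=e^t-1$ we have $m=\infty$.
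\end{example}

For a vector space $V$, let $T(V)$ be its tensor algebra, with empty word $\e$. The dual $T(V)'$
is an algebra for the product dual to deconcatenation, and its unit is denoted by $\varepsilon$.
Any power series can be applied to a form that vanishes on $\e$, since only finitely many terms
contribute on a given word.

Let $E$ be a set with a base point $o$. A \emph{series of $N$ steps} is a tuple $x=(x_0,\dots,x_N)$
in $E$ with $x_0=o$. Unless $N$ is fixed explicitly, functions of series are defined for all
$N\ge0$ simultaneously, and $x_N$ denotes the last point. For $a\in E$, let
$\varphi_a\in T(\R^E)'$ be evaluation at $a$ on words of length one and zero on all other lengths.

\begin{definition}
The \emph{transformed signature} of a series $x$ is the ordered product
\[
  \bS^f(x)=\prod_{j=1}^NF(\varphi_{x_j}-\varphi_{x_{j-1}}).
\]
For a linear space $\V$ of functions on $E$, we let $\F^f_n(\V)$ be the span of the
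\emph{coordinates} $x\mapsto\langle\bS^f(x),h_1\otimes\dots\otimes h_k\rangle$ with $h_i\in\V$ and
\emph{level} $k\le n$. The union of these spaces is $\F^f_\infty(\V)$.
\end{definition}

The coordinate above is the coefficient of the word $12\cdots k$ in $\DS^f(P(x))$ for
$P=(h_1,\dots,h_k)$. So $\F_n^f(\V)$ is spanned by the entries of level at most $n$ of all
$\DS^f(P(x))$, where $P$ has components in $\V$. Adding constants to the $h_i$ has no effect.

\subsection{Functions of two points}

Let $\A$ be a unital algebra of real functions on $E$, and let $\A_o$ consist of those that vanish
at $o$. We regard $\A\otimes\A$ as an algebra of functions on $E\times E$, and let $\Omega$ be the
ideal of its elements that vanish on the diagonal. Put
\[
  \delta h(a,b)=h(b)-h(a),\qquad (g\wedge h)(a,b)=g(a)h(b)-h(a)g(b),
\]
and, for even $m\ge2$,
\[
  W^-=\operatorname{span}\{g\wedge h:g,h\in\A_o\},\qquad
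  W^+_m=\operatorname{span}\{(\delta h)^m:h\in\A_o\}.
\]
By polarization, $W_m^+$ contains all products $\delta h_1\cdots\delta h_m$. We agree that
$W^+_\infty=\Omega^\infty=0$.

\begin{lemma}\label{lem:W}
The space $W^-$ consists of the antisymmetric $\omega\in\A\otimes\A$ with $\omega(o,\cdot)=0$. The
space $W_m^+$ consists of the symmetric elements of $\Omega^m$.
\end{lemma}

\begin{proof}
An antisymmetric $\omega$ with $\omega(o,\cdot)=0$ equals
$\omega(a,b)-\omega(o,b)-\omega(a,o)+\omega(o,o)$. It therefore lies in $\A_o\otimes\A_o$, and so
in $W^-$.

If $\omega=\sum_ig_i\otimes h_i\in\Omega$, then $\omega(a,b)=\sum_ig_i(a)\,\delta h_i(a,b)$, so the
differences generate $\Omega$. If $\omega$ is also symmetric, averaging with $\omega(b,a)$ gives
$\omega=-\frac12\sum_i\delta g_i\,\delta h_i$. Now let $m<\infty$. A symmetric element of
$\Omega^m$ is a sum of terms $\rho\,\delta h_1\cdots\delta h_m$ with $\rho\in\A\otimes\A$. Since
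$m$ is even, we may take $\rho$ symmetric. Then $\rho\,\delta h_1\delta h_2$ is a symmetric element
of $\Omega$, hence a sum of products of two differences, and the term lies in $W_m^+$. The opposite
inclusions are clear.
\end{proof}

For $\omega_1,\dots,\omega_k\in\Omega$ we define a function of series by
\begin{equation}\label{eq:I}
  I(\omega_1,\dots,\omega_k)(x)=\sum_{1\le j_1\le\dots\le j_k\le N}\frac1{\mathbf j!}
  \prod_{i=1}^k\omega_i(x_{j_i-1},x_{j_i}).
\end{equation}
Here $\mathbf j!$ is the product of the factorials of the multiplicities in $(j_1,\dots,j_k)$, and
$I=1$ for $k=0$. This is an iterated integral of the piecewise linear path whose $j$-th increment
is $(\omega_i(x_{j-1},x_j))_i$. By Ree's identity \cite{Ree}, the product of two such functions is
the sum of $I$ over all shuffles of their arguments.

\subsection{Closing steps into loops}

The next lemma adapts the classical device of joining both ends of each step to the base point, as
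in the theory of iterated integrals on loop spaces \cite{Chen}. A square root is needed because a
step and its reversal do not cancel.

\begin{lemma}\label{lem:loops}
Let $V$ be a vector space and $m\in\{2,4,\dots,\infty\}$. Let $G\colon E\times E\to T(V)'$ have
coefficients in $\A\otimes\A$, with $\langle G,\e\rangle=1$ and $G(a,a)=\varepsilon$. Assume that
all coefficients of $G(a,b)G(b,a)-\varepsilon$ lie in $\Omega^m$. Put
\[
  U_a=\bigl(G(o,a)G(a,o)\bigr)^{-1/2}G(o,a),\qquad
  \gamma(a,b)=U_aG(a,b)U_b^{-1},\qquad\theta=\log\gamma .
\]
Write $\theta[u]$ for the function $(a,b)\mapsto\langle\theta(a,b),u\rangle$, and $\theta^+[u]$,
$\theta^-[u]$ for its symmetric and antisymmetric parts. Then, for every non-empty word $u$, we have
$\theta^-[u]\in W^-$ and $\theta^+[u]\in W^+_m$, and $a\mapsto\langle U_a,u\rangle$ lies in $\A_o$.
Moreover,
\begin{equation}\label{eq:expansion}
  \Bigl\langle\prod_{j=1}^NG(x_{j-1},x_j),u\Bigr\rangle
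  =\sum_{k\ge0}\ \sum_{u=u_1\cdots u_kv}I(\theta[u_1],\dots,\theta[u_k])(x)\,
  \langle U_{x_N},v\rangle,
\end{equation}
where the blocks $u_i$ are non-empty and $v$ may be empty.
\end{lemma}

\begin{proof}
The coefficients of products, inverses, square roots and logarithms are universal polynomials in
the coefficients of the arguments. Hence $U$ has coefficients in $\A$, while $\gamma$ and $\theta$
have coefficients in $\A\otimes\A$, and all these operations commute with reduction modulo
$\Omega^m$. The claim on $U$ follows from $U_o=\varepsilon$. Next,
\begin{equation}\label{eq:backforth}
  \gamma(a,b)\gamma(b,a)=U_a\,G(a,b)G(b,a)\,U_a^{-1}
\end{equation}
equals $\varepsilon$ modulo $\Omega^m$. Thus $\theta(b,a)\equiv-\theta(a,b)$, that is,
$\theta^+[u]\in\Omega^m$. Both $\gamma(o,b)$ and $\gamma(b,o)$ are equal to
$(G(o,b)G(b,o))^{1/2}$, so $\theta^-[u](o,\cdot)=0$. Lemma~\ref{lem:W} now gives the claims on
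$\theta^\pm$. Finally, with $\theta_j=\theta(x_{j-1},x_j)$, telescoping yields
\[
  \prod_{j=1}^NG(x_{j-1},x_j)=e^{\theta_1}\cdots e^{\theta_N}\,U_{x_N}
  =\sum_{k\ge0}\ \sum_{j_1\le\dots\le j_k}\frac1{\mathbf j!}\,
  \theta_{j_1}\cdots\theta_{j_k}\,U_{x_N}.
\]
Evaluating on $u$ gives \eqref{eq:expansion}.
\end{proof}

\section{Signatures of transformed time series}\label{sec:span}

We now identify the spaces $\F_n^f(\A)$, for any unital algebra $\A$ of functions on $E$.

\begin{definition}
An \emph{$m$-generator} is a function of the form $I(\omega_1,\dots,\omega_k)(x)\,h(x_N)$, where
$r$ of the $\omega_i$ are taken from $W^-$ and the other $s$ from $W_m^+$ (with $s=0$ if
$m=\infty$), and where either $h=1$ or $h\in\A_o$. Put $\eta=0$ in the first case and $\eta=1$ in
the second. The \emph{cost} of the generator is $2r+ms+\eta$, read as $2r+\eta$ if $m=\infty$. We
let $\G^m_n$ be the span of the $m$-generators of cost at most $n$.
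\end{definition}

\begin{theorem}\label{thm:main}
If $f$ has reversal order $m$, then $\F_n^f(\A)=\G_n^m$ for all $n\ge0$, as spaces of functions on
series starting at $o$.
\end{theorem}

\begin{proof}
We apply Lemma~\ref{lem:loops} with $V=\A_o$ and $G(a,b)=F(\varphi_b-\varphi_a)$. Its hypothesis
holds because $(\varphi_b-\varphi_a)^k$ takes the value $\delta h_1\cdots\delta h_k$ on
$h_1\otimes\dots\otimes h_k$. On $T(\A_o)$ we have $\varphi_o=0$. Hence
$U_a=\exp(L_{\mathrm{odd}}(\varphi_a))$, where $L_{\mathrm{odd}}=t+O(t^3)$ is the odd part of $L$.
In particular $\langle U_a,h\rangle=h(a)$.

We first compute the lowest terms of $\theta^\pm$. On words of length at most two, the
Baker--Campbell--Hausdorff formula gives
$\theta(a,b)=\frac12[\varphi_a,\varphi_b]+\lambda_2(\varphi_b-\varphi_a)^2$. So $\theta^-$ vanishes
on words of length one, and
\begin{equation}\label{eq:minus}
  \theta^-[g\otimes h]=\tfrac12\,g\wedge h .
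\end{equation}
If $m=\infty$, then $\theta^+=0$. Otherwise, on words of length at most $m$, the product
\eqref{eq:backforth} is $\varepsilon+2\lambda_m(\varphi_b-\varphi_a)^m$, and therefore
$\theta(b,a)=-\theta(a,b)+2\lambda_m(\varphi_b-\varphi_a)^m$ on these words. So $\theta^+$ vanishes
on words of length less than $m$, and
\begin{equation}\label{eq:plus}
  \theta^+[h_1\otimes\dots\otimes h_m]=\lambda_m\,\delta h_1\cdots\delta h_m .
\end{equation}

Let $u$ have length $n$, and substitute $\theta=\theta^-+\theta^+$ in \eqref{eq:expansion}. Each
non-zero term is a generator in which the $\theta^-$-blocks have length at least $2$ and the
$\theta^+$-blocks have length at least $m$. Its cost is thus at most $n$, which proves
$\F^f_n(\A)\subset\G_n^m$. The cost equals $n$ only if all $\theta^-$-blocks have length $2$, all
$\theta^+$-blocks have length $m$, and $v$ has length at most one. We call such a pattern of marked
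blocks \emph{tight}.

We prove the opposite inclusion by induction on $n$, the case $n=0$ being trivial. Take a generator
$I(\omega_1,\dots,\omega_k)\,h(x_N)$ of cost $n$. By multilinearity we may assume that each
$\omega_i$ is either $g_i\wedge h_i$ or $\lambda_m(\delta h_i)^m$. Accordingly put
\[
  t_i=g_i\otimes h_i-h_i\otimes g_i\qquad\text{or}\qquad t_i=h_i^{\otimes m}.
\]
Let $u=t_1\otimes\dots\otimes t_k$, followed by the letter $h$ if $\eta=1$. This tensor has length
$n$. By \eqref{eq:minus} and \eqref{eq:plus}, the tight pattern that follows the factors $t_i$
contributes exactly the given generator.

Consider any other tight pattern. As $2$ and $m$ are even, its word $v$ also has length $\eta$. So
the first block in which the two patterns differ starts where some $t_i$ starts, and carries the
opposite mark. Either the antisymmetric form \eqref{eq:minus} is applied to $h_i\otimes h_i$, or
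the symmetric form \eqref{eq:plus} is applied to a block that starts with
$g_i\otimes h_i-h_i\otimes g_i$. In both cases the contribution is zero. Hence
$\langle\bS^f,u\rangle$ differs from the generator by an element of $\G^m_{n-1}=\F^f_{n-1}(\A)$.
\end{proof}

\subsection{The character property}

Write $T^{\le n}$ for the span of the words of length at most $n$ in $T(\A_o)$.

\begin{corollary}\label{cor:character}
For every $f$ we have $\F^f_k(\A)\,\F^f_n(\A)\subset\F^f_{k+n}(\A)$. There is a commutative and
associative product $\circledast$ on $T(\A_o)$, with unit $\e$ and
$T^{\le k}\circledast T^{\le n}\subset T^{\le k+n}$, such that
\[
  \langle\bS^f(x),u\rangle\,\langle\bS^f(x),v\rangle=\langle\bS^f(x),u\circledast v\rangle
\]
for all series $x$ starting at $o$.
\end{corollary}

\begin{proof}
By Ree's identity and since $\A_o$ is closed under products, the product of generators of costs $k$
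and $n$ is a sum of generators of cost at most $k+n$. This proves the first claim.

Let $T^+$ be the span of the non-empty words and $\sigma(u)=\langle\bS^f,u\rangle$. Then
$\sigma(T^+)$ is the ideal of $\F_\infty^f(\A)$ of functions that vanish on the series $(o)$, and
its intersection with $\F_n^f(\A)$ is $\sigma(T^+\cap T^{\le n})$. Extending bases level by level,
choose a linear section $\iota\colon\sigma(T^+)\to T^+$ that maps this intersection into
$T^{\le n}$ for every $n$. Put $u\circledast v=\iota(\sigma(u)\sigma(v))$ for $u,v\in T^+$, and let
$\e$ be the unit. Both bracketings of a triple product equal $\iota(\sigma(u)\sigma(v)\sigma(w))$,
and the remaining properties are immediate.
\end{proof}

\begin{remark}
This is consistent with the obstruction in \cite[Section 3.1.1]{DET}. For polynomial $f$ and a
single non-constant polynomial map $P$, the entries of $\DS^f(P(x))$ have bounded degree on series
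of one step, so they cannot span an algebra. Infinitely many polynomial transformations are
therefore needed for the signatures of Király and Oberhauser. We make no claim that $\circledast$
is compatible with deconcatenation.
\end{remark}

\subsection{Polynomial transformations}\label{ssec:poly}

In this subsection $E=\R^d$, $o=0$, and $\A$ is the algebra of polynomials. We use the notation of
\cite{DET}. The letters $\alpha\in\mathfrak A$ are the non-constant monomials in $d$ variables, and
the \emph{weight} of a letter is its degree. The space $H$ is spanned by the words over
$\mathfrak A$ and is graded by total weight. With $\Phi(y)=\sum_\alpha y^\alpha\alpha\in H'$ and
$\delta x_j=x_j-x_{j-1}$,
\[
  \ISS^f(x)=\prod_{j=1}^NF\bigl(\Phi(\delta x_j)\bigr),
\]
and $\ISS$ is the case $f(t)=t$. The map $\Psi_f\colon H\to H$ sums over all ways to cut a word into
blocks. It multiplies the letters of each block into one letter, with a factor $c_k$ for a block of
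length $k$, where $c_1=1$. We use three facts.
\begin{enumerate}
\item[(a)] The maps $\Psi_f$ are graded bijections with $\Psi_f\Psi_g=\Psi_{f\circ g}$ \cite{HI},
and $\langle\ISS^f(x),u\rangle=\langle\ISS(x),\Psi_fu\rangle$ \cite[Proposition 3.9]{DET}.
\item[(b)] If $P$ is polynomial, $P(0)=0$ and $x_0=0$, then each entry of $\ISS(P(x))$ is a fixed
linear combination of entries of $\ISS(x)$ \cite[Theorem 3.21]{DET}.
\item[(c)] The entries of $\ISS$ are linearly independent. Indeed, the monomial
$\delta x_1^{\alpha_1}\cdots\delta x_k^{\alpha_k}$ occurs only in the entry of
$\alpha_1\cdots\alpha_k$.
\end{enumerate}

Call a letter \emph{$m$-admissible} if its weight is odd or at least $m$. Let $H^{(m)}$ be spanned
by the words in $m$-admissible letters.

\begin{theorem}\label{thm:poly}
If $f$ has reversal order $m$, then, on series in $\R^d$ starting at $0$,
\[
  \F^f_\infty(\A)=\bigl\{\langle\ISS^f(\cdot),u\rangle:u\in H^{(m)}\bigr\}.
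\]
In particular, polynomial transformations recover all iterated sums if and only if $m=2$.
\end{theorem}

\begin{proof}
If $\lambda_k\neq0$, then $k$ is odd or $k\ge m$. In both cases a product of $k$ admissible letters
is admissible. So $\Psi_L$ maps $H^{(m)}$ into itself, and it does so bijectively because it is
injective and graded. Since $\Psi_f=\Psi_{f_\infty}\Psi_L$, we may replace $\ISS^f$ on the
right-hand side by $\ISS^{f_\infty}(x)=\prod_je^{\Phi(\delta x_j)}$.

Let $V$ be spanned by the admissible letters, and let $G(a,b)$ be the restriction of
$e^{\Phi(b-a)}$ to $T(V)=H^{(m)}$. On $V$, the coefficients of $\Phi(b-a)+\Phi(a-b)$ lie in
$\Omega^m$, so Lemma~\ref{lem:loops} applies. It shows that $\langle\ISS^{f_\infty},u\rangle$ is a
sum of $m$-generators for $u\in H^{(m)}$. By Theorem~\ref{thm:main} it lies in $\F_\infty^f(\A)$.

Conversely, let $\psi\in\F_\infty^f(\A)$. By (a) and (b), $\psi=\langle\ISS^{f_\infty},u\rangle$
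for some $u\in H$. Insert the two increments $y,-y$ into a series, at a time when its value is $c$.
This inserts the factor $F(\varphi_{c+y}-\varphi_c)F(\varphi_c-\varphi_{c+y})$ into $\bS^f$. Hence
$\psi$ changes by a polynomial in $y$ without terms of degree less than $m$. In other words,
\[
  \bigl\langle R\,\bigl(e^{\Phi(y)}e^{\Phi(-y)}-\varepsilon\bigr)R',u\bigr\rangle
\]
has no terms of degree less than $m$ whenever $R$ and $R'$ are values of $\ISS^{f_\infty}$. By (a)
and (c), these values span the dual of each weight truncation of $H$. So the same holds for all
$R,R'\in H'$.

Let $J$ be the two-sided ideal of all $Z\in H'$ with $\langle RZR',u\rangle=0$ for all
$R,R'\in H'$. It contains every series supported on words of large enough weight. Over the
finite-dimensional algebra $H'/J$ we have $e^{\Phi(-y)}=e^{-\Phi(y)}$ in degrees less than $m$ in
$y$. Taking logarithms, $\Phi(y)+\Phi(-y)$ vanishes in these degrees. Thus $J$ contains each letter
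$\alpha$ of even weight less than $m$. Choosing words for $R$ and $R'$, we see that no word
containing $\alpha$ occurs in $u$. Hence $u\in H^{(m)}$. The last claim follows from (a) and (c).
\end{proof}

\begin{example}
The least level at which $\sum_j\delta x_j^\alpha$ appears is as follows.
\begin{itemize}
\item If $\alpha$ has odd weight at least $3$, it is $2$. Indeed,
$(b-a)^\alpha-(b^\alpha-a^\alpha)\in W^-$, and the sum is not a function of $x_N$.
\item If $\alpha$ has even weight at least $m$, it is $m$. Indeed, $(b-a)^\alpha\in W_m^+$, and
generators of cost less than $m$ take equal values on $(0,y,0)$ and $(0)$.
\item If $\alpha$ has even weight less than $m$, the sum appears at no level.
\end{itemize}
For instance, let $d=1$ and $h_k(y)=y^k$. Then, for every $f$,
\begin{align*}
  \sum_j(\delta x_j)^3&=\bigl\langle\bS^f(x),\,h_3-3h_1\otimes h_2+3h_2\otimes h_1\bigr\rangle,\\
  \lambda_2\sum_j(\delta x_j)^2&=\bigl\langle\bS^f(x),\,h_1\otimes h_1-\tfrac12h_2\bigr\rangle .
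\end{align*}
\end{example}

\subsubsection{Relation to quasisymmetric functions}\label{sss:qsym}

Grading $T(\A_o)$ by total polynomial degree identifies it with $H$. For $m=2$, the map
$u\mapsto\langle\bS^f,u\rangle$ is graded and maps onto the iterated sums, so it is bijective. The
coordinates indexed by words of monomials then form a basis of the quasi-shuffle algebra, and the
product of Corollary~\ref{cor:character} is unique and graded by weight.

For $d=1$, iterated sums are the quasisymmetric functions of the increments \cite{DET20}. Counting
admissible words, the algebra $\F^f_\infty(\A)$ has Hilbert series $(1-t^2)/(1-t-t^2-t^m)$, where
$t^\infty=0$. The cancellation condition in the proof above is the one defining the $(m-2)$-odd
subalgebra of Hsiao and Karaali \cite{HK}. As they explain, this is the algebra of shifted
quasisymmetric functions for $m=4$, and Stembridge's peak algebra \cite{Ste} for $m=\infty$. We do
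not use these identifications.

\section{Truncation levels}\label{sec:levels}

We now bound the number of steps, and ask from which level on the coordinates are universal. For
finite $m$, a series is \emph{$m$-reduced} if consecutive points are distinct. It is
\emph{$\infty$-reduced} if, in addition, it contains no three consecutive points $a,b,a$. Every
series has a unique \emph{$m$-reduction}. It is obtained by deleting repetitions and, if
$m=\infty$, by replacing $a,b,a$ with $a$ as long as possible. Clearly $\bS^f(x)$ depends only on
the $m(f)$-reduction of $x$. A function of series is \emph{$m$-invariant} if it depends only on the
$m$-reduction. For finite $m$ this is time-warping invariance.

\subsection{Finite state spaces}

Let $E$ be finite and $\A=\R^E$. A formal linear combination $\xi$ of series acts on functions of
series by evaluation. We fix $N\ge1$ and recall $n_m(N)$ from \eqref{eq:threshold}. For $m=\infty$
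we will use the equivalence
\begin{equation}\label{eq:equiv}
  n\le n_\infty(N)\iff\lfloor3n/2\rfloor\le2N .
\end{equation}
We start with the lower bound.

\begin{proposition}\label{prop:lower}
Let $|E|=2$ if $m<\infty$, and $|E|=3$ if $m=\infty$. Some non-zero linear combination of
$m$-reduced series with at most $N$ steps annihilates $\G^m_n$ for all $n<n_m(N)$.
\end{proposition}

\begin{proof}
Let $|E|=2$. Then $W^-=0$, while $W_m^+$ and $\A_o$ are lines. Up to scalars there is one generator
of each of the costs $0,1,m,m+1,2m,2m+1,\dots$, and no others. Exactly $N$ of them cost less than
$n_m(N)$, but there are $N+1$ reduced series with at most $N$ steps.

Let $|E|=3$ and $m=\infty$. Then $\dim W^-=1$ and $\dim\A_o=2$. So each even cost contributes at
most one dimension and each odd cost at most two, whence
$\dim\G^\infty_{n-1}\le\lfloor3n/2\rfloor$. For $n=n_\infty(N)$ this is at most $2N$. The reduced
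series wind around the triangle in one of two directions, so $2N+1$ of them have at most $N$ steps.
\end{proof}

No larger state space gives a better example.

\begin{proposition}\label{prop:upper}
Let $E$ be any finite set. No non-zero linear combination of $m$-reduced series with at most $N$
steps annihilates $\G^m_{n_m(N)}$.
\end{proposition}

\begin{proof}[Proof for finite $m$]
Let $\xi$ be such a combination, and let $M\le N$ be the largest number of steps that occurs in it.
Consider first $f_1(t)=t$. The level $M$ part of $\bS^{f_1}(x)$ vanishes if $x$ has fewer than $M$
steps. If $x$ has $M$ steps, it is
\[
  (\varphi_{x_1}-\varphi_{x_0})\otimes\dots\otimes(\varphi_{x_M}-\varphi_{x_{M-1}}).
\]
For each $a$, the forms $\varphi_b-\varphi_a$ with $b\ne a$ are linearly independent. By induction
on $M$, these tensors are therefore linearly independent as $x$ runs through the reduced series of
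$M$ steps with a given starting point. So $\xi$ does not annihilate $\F^{f_1}_N(\A)=\G^2_N$. It is
thus non-zero on a $2$-generator with $2(r+s)+\eta\le N$.

As $E$ is finite, $\Omega$ is spanned by idempotents. Hence $\Omega^m=\Omega^2$, and $W_m^+=W_2^+$
by Lemma~\ref{lem:W}. The same function is therefore an $m$-generator, of cost at most
$m(r+s)+\eta$. If $r+s=\lfloor N/2\rfloor$, then $\eta\le N\bmod2$. Otherwise the cost is less than
$m\lfloor N/2\rfloor$. In both cases it is at most $n_m(N)$.
\end{proof}

\begin{proof}[Proof for $m=\infty$]
Let $\xi$ be such a combination. We regard its series as walks in the complete graph on $E$. Let
$C$ be the space of all antisymmetric functions on $E\times E$. It is spanned by the \emph{edges}
$e_{ab}=\one_{(a,b)}-\one_{(b,a)}$, $a\ne b$, whose signs will not matter. A walk \emph{contains} a
sequence of edges $e_1,\dots,e_i$ if it crosses them, in either direction, at steps
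$j_1<\dots<j_i$. By \eqref{eq:I}:
\begin{itemize}
\item[$(*)$] if consecutive edges of the sequence are distinct, then $I(e_1,\dots,e_i)$ vanishes on
all walks that do not contain it.
\end{itemize}

\emph{Step 1: the leading form.} For $k\ge0$, consider the multilinear form on $C^k\times\A$ given
by
\[
  \tau(\omega_1,\dots,\omega_k;h)=\xi\bigl(I(\omega_1,\dots,\omega_k)\,h(x_N)\bigr).
\]
Let $x$ be a longest walk in $\xi$, with edges $e_1,\dots,e_M$. Consecutive ones are distinct since
$x$ is reduced. A walk from $o$ is determined by its edges. So, by $(*)$, the function
$I(e_1,\dots,e_M)$ vanishes on all other walks in $\xi$, and it equals $\pm1$ on $x$. Hence
$\tau\ne0$ for $k=M$. From now on, $k$ is the least integer with $\tau\neq0$.

Apply Lemma~\ref{lem:loops} with $V=C$, $m=\infty$ and $G(a,b)=\exp\chi_{ab}$, where $\chi_{ab}$ is
evaluation at $(a,b)$ on words of length one. For $u=\omega_1\otimes\dots\otimes\omega_k$, the left
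side of \eqref{eq:expansion} is $I(\omega_1,\dots,\omega_k)$. On the right side, all terms but one
have fewer than $k$ blocks. By minimality of $k$,
\[
  \tau(\omega_1,\dots,\omega_k;h)=\tau(\theta[\omega_1],\dots,\theta[\omega_k];h),\qquad
  \theta[\omega](a,b)=\omega(o,a)+\omega(a,b)-\omega(o,b).
\]
Here $\theta[\omega]\in W^-$, and $\theta[\delta g]=0$ for all $g\in\A$. Put $\eta=1$ if
$\tau(\,\cdot\,;1)$ vanishes identically, and $\eta=0$ otherwise. Then $\xi$ is non-zero on a
generator of cost $n=2k+\eta$. Since $\lfloor3n/2\rfloor=3k+\eta$, by \eqref{eq:equiv} it remains
to show
\begin{equation}\label{eq:goal}
  3k+\eta\le2N .
\end{equation}

\emph{Step 2: a cycle of choices.} Call a sequence of edges $e_1,\dots,e_i$ \emph{live} if $\tau$ is
not identically zero after they are inserted as its first $i$ arguments. The empty sequence is
live. Given a live sequence with $i<k$, fix the later arguments so that
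$z(a,b)=\tau(e_1,\dots,e_i,e_{ab},\dots)$ is not identically zero. We have
$\sum_{a\ne b}e_{ab}=\delta\one_b$, so $\sum_{a\ne b}z(a,b)=0$ for every $b$ by Step~1. The edges
on which $z\ne0$ thus form a non-empty graph without vertices of degree one, and it contains a
cycle. Hence there is a cycle, of length at least three, each of whose edges extends the sequence
to a live one.

\emph{Step 3: two edges cost three steps.} We construct a live sequence $e_1,\dots,e_k$, with
consecutive edges distinct, that has the following properties for $0\le i\le k$. All walks start at
$o$.
\begin{itemize}
\item If $i=2l$, then every walk containing $e_1,\dots,e_i$ has at least $3l$ steps. Those with
exactly $3l$ steps end at a certain vertex $c_i$, which lies on $e_i$ if $i>0$.
\item If $i=2l+1$, then every walk containing $e_1,\dots,e_i$ has at least $3l+2$ steps.
\end{itemize}
For $i=0$ take $c_0=o$.

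Let $i=2l<k$. At most two edges of the cycle of Step~2 meet $c_i$, so we can choose $e_{i+1}$ in it
avoiding $c_i$. If $i>0$, this forces $e_{i+1}\ne e_i$. Suppose that a walk contains
$e_1,\dots,e_{i+1}$, the last crossing being at step $j$. Its first $j-1$ steps contain
$e_1,\dots,e_i$ and do not end at $c_i$. So $j-1\ge3l+1$, as required.

Let $i=2l+1<k$. Choose any $e_{i+1}\ne e_i$ in the cycle, and let $c_{i+1}$ be a vertex of $e_{i+1}$
that is not on $e_i$. A walk containing $e_1,\dots,e_{i+1}$ makes the crossing of $e_i$ at step
$3l+2$ or later, so it has at least $3l+3$ steps. If it has exactly that many, its last two steps
cross $e_i$ and $e_{i+1}$. The last step then starts on $e_i$, so it ends at $c_{i+1}$.

\emph{Step 4: conclusion.} As the sequence is live, $\tau(e_1,\dots,e_k;\one_c)\ne0$ for some vertex
$c$. If $\eta=1$, these numbers sum to zero over $c$, so there are at least two such vertices. If
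moreover $k$ is even, we choose $c\neq c_k$. By $(*)$, some walk in $\xi$ contains $e_1,\dots,e_k$
and ends at $c$. If $k=2l$, this gives $N\ge3l+\eta$. If $k=2l+1$, it gives $N\ge3l+2$, that is,
$2N\ge3k+1$. Either way \eqref{eq:goal} holds.
\end{proof}

\subsection{Universality}

Let $K$ be a compact metric space with base point $o$. We identify the series of $N$ steps with the
points of $K^N$. Shorter series are included by repeating their last point.

\begin{theorem}\label{thm:universal}
Let $K$ have at least three points, let $\V$ be a dense linear subspace of $C(K)$, let $N\ge1$, and
let $f$ have reversal order $m$.
\begin{enumerate}
\item If $n\ge n_m(N)$, then $\F_n^f(\V)$ is uniformly dense in the continuous $m$-invariant
functions on $K^N$.
\item If $n<n_m(N)$, it is not dense. In fact, there are two finitely supported probability
measures on $K^N$, whose supports have no $m$-reduction in common, under which $\DS^f(P(x))$ has the
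same expectation up to level $n$ for every $q$ and every map $P\colon K\to\R^q$.
\end{enumerate}
\end{theorem}

\begin{proof}
Let $\mathcal B$ be the unital algebra on $K^N$ generated by all coordinates with $h_i\in C(K)$. Its
elements are $m$-invariant. It separates any two series with different reductions. To see this,
apply Proposition~\ref{prop:upper} and Theorem~\ref{thm:main} to the finite set of their values, and
extend the functions $h_i$ continuously to $K$. By the Stone--Weierstrass theorem, $\mathcal B$ is
dense in the continuous $m$-invariant functions.

(1) Let $\mu$ be a finite signed Borel measure on $K^N$ that annihilates $\F_n^f(\V)$. By the
Hahn--Banach theorem it suffices to show that $\mu$ annihilates $\mathcal B$. A coordinate is a
polynomial in the values $h_i(x_j)$, so $\mu$ annihilates $\F_n^f(C(K))$. Let $\rho$ be the sum of
the marginals of $|\mu|$ and the Dirac mass at $o$. Every bounded Borel function is the
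$\rho$-almost everywhere limit of a bounded sequence of continuous functions. By dominated
convergence, $\mu$ annihilates all coordinates of level at most $n$ with bounded Borel $h_i$.

Let $\pi$ be a Borel map from $K$ to a finite set $E$, with base point $\pi(o)$. Send each series
$x$ to the reduction of $\pi(x)$, and let $\xi$ be the image of $\mu$. This is a combination of
reduced series with at most $N$ steps, and it annihilates $\F_n^f(\R^E)=\G_n^m$. By
Proposition~\ref{prop:upper}, $\xi=0$. So $\mu$ annihilates every product of coordinates, of any
levels, whose functions $h_i$ factor through $\pi$. Finitely many continuous functions can be
approximated uniformly by functions that factor through a common $\pi$. Hence $\mu$ annihilates
$\mathcal B$.

(2) Choose $E\subset K$ containing $o$, of the size required in Proposition~\ref{prop:lower}, and
take the combination $\xi$ found there. By Theorem~\ref{thm:main} it annihilates all coordinates of
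level at most $n$, for arbitrary functions on $K$. In particular it has total mass zero. Its
positive and negative parts, normalized, are the two measures. By Proposition~\ref{prop:upper} it
does not annihilate $\mathcal B$, so density fails.
\end{proof}

The theorem applies to polynomials on a compact subset of $\R^d$. It also applies to the
reproducing kernel Hilbert space of a continuous universal kernel on $K$, which is dense in $C(K)$
by definition. In that case it gives the exact level from which the truncated signature kernel of
order $p$ \cite{KO,TCO} is universal on series of $N$ steps from $o$.

\begin{example}
Let $f=f_\infty$ and $N=2$, so that $n_\infty(N)=3$, and let $o,a,b$ be distinct. Compare the
uniform law on $\{(o,a,b),(o,b,a)\}$ with the uniform law on $\{(o,a,a),(o,b,b)\}$. The end points
have the same law, and all expected signed areas vanish. So the expected signatures agree up to
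level two after any transformation.
\end{example}

\subsection{Free starting point}\label{ssec:free}

The base point cannot simply be dropped. Let $x_0$ now be arbitrary, and keep the definition of
$\bS^f(x)$. Besides time warping, there are two further identifications which no transformation
detects. All constant series have the same signature. So do the alternating series $(a,b,\dots,a)$
and $(b,a,\dots,b)$ with the same even number of steps, since their factors commute. Let $\approx$
be the equivalence relation generated by these identifications and time warping.

\begin{proposition}
Let $K$, $\V$ and $N$ be as in Theorem~\ref{thm:universal}, and let $p$ be finite. If $p\ge3$, then
$\F^{f_p}_{pN}(\V)$ is dense in the continuous $\approx$-invariant functions on $K^{N+1}$. If
$p\le2$, not even $\F^{f_p}_\infty(\V)$ is dense.
\end{proposition}

\begin{proof}
For $p\le2$ we have $F(t)-F(-t)=2t$. Hence, for distinct points $a,b,c$, the combination
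\[
  (a,b)+(b,c)+(c,a)-(b,a)-(c,b)-(a,c)
\]
annihilates all coordinates. It does not annihilate the continuous invariant
$\sum_j(g\wedge h)(x_{j-1},x_j)$, where $g,h\in C(K)$ restrict to $\one_a,\one_b$ on $\{a,b,c\}$.

Let $p\ge3$. On series with at most $N$ steps, $\bS^{f_p}$ vanishes above level $pN$. The proof of
Theorem~\ref{thm:universal}(1) thus applies, with $\approx$-classes in place of reductions, once we
know that distinct classes in a finite set $E$ have linearly independent signatures.

For each edge $e=\{a,b\}$ put $\Delta_e=\varphi_b-\varphi_a$, with either sign. For fixed $j\ge2$
the tensors $\Delta_e^{\otimes j}$ are linearly independent, as the coefficient of
$\varphi_a^{\otimes(j-1)}\otimes\varphi_b$ shows. The signature of a walk with edges $e_1,\dots,e_M$
has top level $pM$, where it is a non-zero multiple of
$\Delta_{e_1}^{\otimes p}\otimes\dots\otimes\Delta_{e_M}^{\otimes p}$. These tensors are independent
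for distinct edge sequences. An edge sequence determines the walk unless all its edges equal one
edge $e$. In that case there are two walks, which are equivalent if $M$ is even. If $M$ is odd,
replace their signatures by their sum and difference,
\[
  \bigl(F(\Delta_e)F(-\Delta_e)\bigr)^{(M-1)/2}\bigl(F(\Delta_e)\pm F(-\Delta_e)\bigr).
\]
The top terms are non-zero multiples of $\Delta_e^{\otimes pM}$ and $\Delta_e^{\otimes(pM-1)}$, in
some order. Since $pM-1$ is at least $2$ and is not a multiple of $p$, all the top terms are
independent. They remain so when we add the signature $\varepsilon$ of the constant class.
\end{proof}

\section{Conclusion / Outlook}\label{sec:conclusion}

For series with a fixed starting point, transforming the values restores the character property of
the bracket-free signature for every nonlinearity (Corollary~\ref{cor:character}). Polynomial
transformations can take the place of the brackets of \cite{DET}, with the exception of those of
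even weight below $m$ (Theorem~\ref{thm:poly}). No choice of transformations lowers the level needed
for universality below $n_m(N)$ (Theorem~\ref{thm:universal}).

Two questions remain. Theorem~\ref{thm:universal} concerns approximation, and we do not know whether
level $n_m(N)$ always suffices to represent the iterated sums of Theorem~\ref{thm:poly}
\emph{exactly} on series of $N$ steps. Also, our proof of density gives no rate, and it would be
useful to bound the degree of the transformations needed for a given accuracy.

\subsection{Comparison of the orders}

For the signatures of Király and Oberhauser, Theorems~\ref{thm:poly} and~\ref{thm:universal} read as
follows.
\[
\renewcommand{\arraystretch}{1.2}
\begin{array}{c|c|c|c}
\text{order }p & m & \text{weights of the lost brackets} & \text{least universal level}\\ \hline
1 & 2 & \text{none} & N\\
2,\,3 & 4 & 2 & 2N-(N\bmod2)\\
4,\,5 & 6 & 2,\,4 & 3N-2(N\bmod2)\\
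\infty & \infty & \text{all even weights} & \lfloor(4N+1)/3\rfloor
\end{array}
\]
The last line refers to the smaller class of invariants that ignore backtracking. By
Theorem~\ref{thm:main}, orders $2k$ and $2k+1$ have the same linear features at every level. Since
$W^+_{m+2}\subset W_m^+$, raising the order never enlarges $\F^{f_p}_n(\A)$. More generally,
$\F_n^f(\A)\subset\F_n^{f_1}(\A)$ for every $f$ and $n$, so no nonlinearity improves on order one.

\end{document}
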